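# A Nonconvexified Adjoint Inclusion for Unilateral Control Problems with Directionally Differentiable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle for differential equations that are Lipschitz-continuous in the state has a convex hull in its adjoint inclusion. We prove that this hull can be deleted, leaving the limiting subdifferential, if the right-hand side has one-sided directional derivatives along the optimal process. Unilateral state constraints are allowed. No constraint qualification is needed when the terminal constraints are inequalities; for arbitrary closed endpoint constraints we assume calmness. Under these hypotheses, one adjoint function satisfies the unconvexified adjoint equation of every representation of the dynamics as a composition. For Lipschitz, directionally differentiable Lagrangians we obtain the Euler–Lagrange inclusion $(\dot p,p)\in\partial L$ together with the Weierstrass condition. Two examples show that neither the differentiability hypothesis nor calmness can simply be omitted.

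## 1. INTRODUCTION

We study the problem of minimizing $h^0(y(t_0),y(t_1))$ subject to

$$\dot y(t)=f(t,y(t),u(t)),\quad u(t)\in U(t)\qquad\text{a.e. in }T=[t_0,t_1],\tag{1.1}$$

$$a(t,y(t))\le 0\qquad(t\in T),\tag{1.2}$$

and one of the endpoint conditions

$$y(t_0)\in A_0,\qquad h^i(y(t_0),y(t_1))\le0\quad(i=1,\dots,m),\tag{1.3}$$

$$(y(t_0),y(t_1))\in A.\tag{1.4}$$

All the functions are Lipschitz-continuous in the state variables.

Warga [17, 18] obtained necessary conditions for such problems. He observed that each representation of a function as a composition yields a substitute for its derivative, called a derivate container. These sets can be nonconvex, and this is what allows them to detect nonoptimality where Clarke's generalized gradient cannot. For the dynamics, however, the advantage is lost: the maximum principle in [18, Theorems 2.2 and 2.3] takes their convex hull.

The hull has remained in the later theory. In the absence of (1.2), the standard adjoint inclusion along an optimal process $(\bar y,\bar u)$ is

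$$-\dot k(t)\in\operatorname{co}\partial\,[k(t)\cdot f(t,\cdot,\bar u(t))](\bar y(t)),\tag{1.5}$$

where $\partial$ is the limiting subdifferential. See [3, 13, 16], and [1, 11] for variants with state and mixed constraints. Likewise, the extended Euler–Lagrange inclusion [9, 10, 13, 16] has the partially convexified form $\dot p\in\operatorname{co}\{w:(w,p)\in\partial L\}$. The hull arises because the derivatives of the adjoint functions of approximating problems converge only weakly. Mehlitz and Wachsmuth [12] showed that limiting normals to pointwise constraints in Lebesgue spaces undergo the same convexification.

We show that the hull in (1.5) is unnecessary when $f(t,\cdot,\bar u(t))$ has one-sided directional derivatives at $\bar y(t)$, provided, in the case of (1.4), that the problem is calm. The differentiability hypothesis holds for Lipschitz functions that are piecewise $C^1$, semialgebraic, semismooth, or differences of convex functions, and for their compositions.

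To see the effect, consider minimizing

$$\int_0^1\Big(\big||y^1|+y^2\big|+\tfrac12y^1\Big)dt,\qquad \dot y=u,\quad |u|\le1,\quad y(0)=0.$$

Along $y\equiv0$, the necessary conditions ask whether $0$ belongs to the set that replaces the gradient of the integrand. The evident composition gives the set $\{(\alpha\beta+\frac12,\beta):|\alpha|,|\beta|\le1\}$, which omits $0$. Its convex hull is Clarke's gradient and contains $0$. Thus the convexified conditions accept the nonoptimal arc $y\equiv0$, whichever representation is used, while ours reject it.

We first pass to a tangent problem, whose control variations form a convex cone. We perturb that problem by $L^2$ functions and take a proximal subgradient of its value function at an arbitrary point where one exists. Because the variations form a cone, this single subgradient satisfies the maximum principle exactly. No weak limit of adjoint functions is needed.

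Two of the ingredients have precedents. Proximal analysis of value functions is a method of Clarke [4]; see also [5]. Linearizing before applying the limiting calculus is used for finite-dimensional complementarity problems [6]. The closest result in function spaces known to us is that of Harder and Wachsmuth [7], who obtain nonconvex ("M-stationarity") conditions for a class of complementarity problems in Lebesgue spaces by a different argument.

Section 2 contains the statements, and Section 3 the proofs.

## 2. NECESSARY CONDITIONS

**2.1. Definitions and Assumptions.** Norms on $\mathbb R^d$ are Euclidean, $d_A$ is the distance to $A$, and $r^+=\max(r,0)$. A vector $p$ is a Fréchet subgradient of $\phi$ at $x$ if $\phi(x+h)\ge\phi(x)+p\cdot h-o(|h|)$. For locally Lipschitz $\phi$, the set $\partial\phi(x)$ consists of all limits of Fréchet subgradients at points tending to $x$. We write $N_A$ for the limiting normal cone [14].

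A *process* is a pair $(y,u)$ satisfying (1.1), with $y:T\to\mathbb R^n$ absolutely continuous and $u$ measurable. It is *admissible* if it also satisfies (1.2) and the endpoint condition. We fix an admissible process $(\bar y,\bar u)$, put $\bar e=(\bar y(t_0),\bar y(t_1))$, and assume the following.

(a) $U(t)\subset\mathbb R^d$. The graph of $U$ and the functions $f(\cdot,x,\cdot)$ are Lebesgue $\times$ Borel measurable.

(b) For some $\delta>0$, each $f(t,\cdot,u)$ has a finite Lipschitz constant $c(t,u)$ on the ball $|x-\bar y(t)|\le\delta$. The function $c$ is Lebesgue $\times$ Borel measurable, and $c(\cdot,\bar u(\cdot))$ is integrable.

(c) $A_0$ and $A$ are closed, $a$ is upper semicontinuous, and the real functions $h^i$ and $a(t,\cdot)$ have a common Lipschitz constant.

(d) There is a sequence $\epsilon_j\downarrow0$ such that, for almost all $t$ and all $\xi\in\mathbb R^n$, the following limit exists:

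$$g(t,\xi)=\lim_j\epsilon_j^{-1}\big[f(t,\bar y(t)+\epsilon_j\xi,\bar u(t))-f(t,\bar y(t),\bar u(t))\big].$$

In particular, (d) holds if $f(t,\cdot,\bar u(t))$ is directionally differentiable at $\bar y(t)$ for almost all $t$. No differentiability is asked of $a$ or $h^i$.

*Remark.* Several unilateral constraints can be replaced by their maximum. Only the Borel structure of the control space is used, so a compact metric space is also allowed. A relaxed problem takes the form (1.1) if we use $(\lambda_0,\dots,\lambda_n,u_0,\dots,u_n)$ as the control, with convex weights $\lambda_i$, and $\sum\lambda_if(t,x,u_i)$ as the right-hand side. This preserves directional differentiability.

For a process $(y,u)$, set

$$\rho(y,u)=|y(t_0)-\bar y(t_0)|+\int_T|\dot y-\dot{\bar y}|\,dt+\int_{\{u\ne\bar u\}}\big(1+c(t,u(t))\big)dt.$$

We call $(\bar y,\bar u)$ a *local minimizer* if it minimizes the cost among admissible processes with $\rho$ sufficiently small. Every global, strong local, or $W^{1,1}$ local minimizer has this property. In the case of (1.4), we call it *calm* if there is a $K>0$ such that

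$$h^0(y(t_0),y(t_1))+K\Big[d_A(y(t_0),y(t_1))+\max_t a(t,y(t))^+\Big]\ge h^0(\bar e)$$

for all processes with $\rho$ sufficiently small.

Let $\Gamma$ be the compact set of all limits $(t,\gamma)$ of pairs $(\tau_j,\gamma_j)$ such that

$$\gamma_j\in\partial[a(\tau_j,\cdot)](x_j),\qquad a(\tau_j,x_j)>0,\qquad x_j\to\bar y(t).$$

Its section $\Gamma(t)$ is empty unless $a(t,\bar y(t))=0$, and $\operatorname{co}\Gamma(t)$ is the usual set $\partial_x^>a$ of [3, 16].

A *multiplier* consists of $q\in\mathbb R^n$, an integrable $\zeta:T\to\mathbb R^n$, a nonnegative Radon measure $\omega$ on $T$, a Borel function $\bar a$, and a function $k$, such that

$$\bar a(t)\in\operatorname{co}\Gamma(t)\qquad\omega\text{-a.e.},\tag{1}$$

$$k(t)=q+\int_t^{t_1}\zeta(\tau)\,d\tau+\int_{[t,t_1]}\bar a\,d\omega\qquad(t\in T),\tag{2}$$

$$k(t)\cdot f(t,\bar y(t),\bar u(t))=\min_{u\in U(t)}k(t)\cdot f(t,\bar y(t),u)\qquad\text{a.e.},\tag{3}$$

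$$\zeta(t)\in\partial\,[k(t)\cdot f(t,\cdot,\bar u(t))](\bar y(t))\qquad\text{a.e.}\tag{4}$$

If (4) is only required with $\operatorname{co}\partial$ in place of $\partial$, we speak of a *convexified multiplier*. The hull in (1) is retained throughout.

**Theorem 2.2.** *Assume (a)–(d), and let $(\bar y,\bar u)$ be a local minimizer for (1.1), (1.2), (1.3). Then there exist a multiplier and numbers $l_0,\dots,l_m\ge0$ such that*

$$\sum_{i=0}^m l_i+\omega(T)=1,\qquad l_ih^i(\bar e)=0\quad(i\ge1),$$

$$(-k(t_0),q)\in\sum_{i=0}^ml_i\,\partial h^i(\bar e)+N_{A_0}(\bar y(t_0))\times\{0\}.$$

**Theorem 2.3.** *Assume (a)–(d), and let $(\bar y,\bar u)$ be a local minimizer for (1.1), (1.2), (1.4).*

*(i) If it is calm, there exists a multiplier with*

$$(-k(t_0),q)\in\partial h^0(\bar e)+N_A(\bar e).$$

*(ii) If it is not calm, and if $c(t,u)$ and $f(t,\bar y(t),u)$ are bounded on the graph of $U$, there exists a convexified multiplier with*

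$$(-k(t_0),q)\in N_A(\bar e),\qquad |q|+\omega(T)>0.$$

Part (ii) is of a familiar type. Together with (i), it shows that for bounded data satisfying (d), the hull can be needed only at processes that are abnormal in the classical sense.

When $g(t,\cdot)$ is the directional derivative, the proofs of Theorems 2.2 and 2.3(i) also give $\zeta(t)\in\partial[k(t)\cdot g(t,\cdot)](0)$. This is the classical adjoint equation wherever $f(t,\cdot,\bar u(t))$ is differentiable at $\bar y(t)$.

The sign convention matters: the subdifferential in (4) is that of the function *minimized* in (3). For the problem of minimizing $\int|y|\,dt$ with $|\dot y|\le1$ and $y(0)=0$, relation (4) says that $0\in\partial|\cdot|(0)=[-1,1]$. The opposite convention would require $0\in\partial(-|\cdot|)(0)=\{-1,1\}$.

**Corollary 2.4.** *Fix a multiplier furnished by Theorem 2.2 or 2.3(i). Let*

$$f(t,\cdot,\bar u(t))=f_1(t,\cdot)\circ\cdots\circ f_l(t,\cdot)$$

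*be any representation whose factors are defined on fixed open sets, are measurable in $t$, and have a common Lipschitz constant. Then there exist measurable matrices $M_i(t)$, belonging a.e. to Clarke's generalized Jacobian of $f_i(t,\cdot)$ at $f_{i+1}(t,\cdot)\circ\cdots\circ f_l(t,\cdot)(\bar y(t))$, such that*

$$k(t)^{\mathsf T}=\Big[q^{\mathsf T}+\int_{[t,t_1]}\bar a^{\mathsf T}Z^{-1}d\omega\Big]Z(t),\qquad\text{where}\quad \dot Z=-ZM_1\cdots M_l,\quad Z(t_1)=I.$$

The product $M_1\cdots M_l$ belongs to the derivate container $\Lambda^\epsilon$ that [18] associates with the representation, for every $\epsilon>0$. The matrix $Z$ depends on the representation, but the multiplier does not.

**Theorem 2.5.** *Let $h^0$ be Lipschitz, and let $A$ and $A_0$ be closed.*

*(i) Let $\bar y$ be a $W^{1,1}$ local minimizer, with finite value, of*

$$h^0(y(t_0),y(t_1))+\int_TL(t,y,\dot y)\,dt$$

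*subject to (1.4). Let $L$ be measurable in $t$ and locally Lipschitz in $(x,v)$, with an integrable Lipschitz constant on a ball of fixed radius about $(\bar y(t),\dot{\bar y}(t))$. Assume that $L(t,\cdot,\cdot)$ is directionally differentiable at that point for almost all $t$. Then there is an absolutely continuous $p$ with $(p(t_0),-p(t_1))\in\partial h^0(\bar e)+N_A(\bar e)$ such that, a.e.,*

$$(\dot p(t),p(t))\in\partial L(t,\bar y(t),\dot{\bar y}(t)),$$

$$L(t,\bar y(t),v)\ge L(t,\bar y(t),\dot{\bar y}(t))+p(t)\cdot(v-\dot{\bar y}(t))\qquad(v\in\mathbb R^n).$$

*(ii) Let $F(t,x)$ be nonempty, closed, measurable in $t$, and Lipschitz in $x$ with an integrable constant. Let $\bar y$ be a $W^{1,1}$ local minimizer of $h^0$ among the solutions of $\dot y\in F(t,y)$, $y(t_0)\in A_0$. Assume that $(x,v)\mapsto d_{F(t,x)}(v)$ is directionally differentiable at $(\bar y(t),\dot{\bar y}(t))$ a.e. Then there is an absolutely continuous $p$ satisfying the endpoint relation of (i), with $A=A_0\times\mathbb R^n$, such that, a.e.,*

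$$(\dot p,p)\in N_{\operatorname{graph}F(t,\cdot)}(\bar y,\dot{\bar y}),\qquad p\cdot\dot{\bar y}=\max_{v\in F(t,\bar y)}p\cdot v.$$

The differentiability assumption in (ii) holds, for example, when each $F(t,\cdot)$ has a semialgebraic graph.

**Theorem 2.6.** *There are problems without unilateral constraints with the following properties.*

*(i) The hypotheses of Theorem 2.2 other than (d) hold, the right endpoint is free, and the conclusion fails.*

*(ii) Assumptions (a)–(d) hold, $f(t,\cdot,\bar u(t))$ is differentiable at $\bar y(t)$, and $(\bar y,\bar u)$ is a local minimizer for (1.1), (1.4). Yet there are no $l_0\ge0$ and multiplier with*

$$(-k(t_0),q)\in l_0\partial h^0(\bar e)+N_A(\bar e),\qquad l_0+|q|>0.$$

## 3. PROOFS

**3.1. Notation and Known Results.** The letter $C$ denotes constants. We use the following facts.

(K1) A Lipschitz function $V$ on a Hilbert space has a proximal subgradient $\ell$ at some point $z$ [5, Theorem 1.3.1]. That is, for some $M$ and all small $h$,

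$$V(z+h)\ge V(z)+\langle\ell,h\rangle-M\|h\|^2.$$

Since $V$ is Lipschitz, increasing $M$ makes this valid for all $h$.

(K2) For locally Lipschitz functions in finite dimensions [14, Chapters 8–10],

$$\partial(\phi_1+\phi_2)\subset\partial\phi_1+\partial\phi_2,\qquad \partial(\phi\circ\Phi)(x)\subset\bigcup_{p\in\partial\phi(\Phi(x))}\partial(p\cdot\Phi)(x).$$

A subgradient of a finite maximum is a convex combination of subgradients of the active functions, one for each. The set $\operatorname{co}\partial(p\cdot\Phi)(x)$ consists of the vectors $M^{\mathsf T}p$ with $M$ in Clarke's generalized Jacobian of $\Phi$ at $x$. Finally, $\partial d_A\subset N_A$ on $A$, and $\partial d_A$ consists of unit vectors outside $A$.

(K3) Under (a)–(c), a $W^{1,1}$ local minimizer for (1.1), (1.2), (1.4) admits $l_0\ge0$ and a convexified multiplier with $(-k(t_0),q)\in l_0\partial h^0(\bar e)+N_A(\bar e)$ and $l_0+|q|+\omega(T)>0$ [16, Theorem 9.3.1]. We need this only for Theorem 2.3(ii).

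Let $\phi$ be Lipschitz near $\bar x\in\mathbb R^d$. A *tangent* of $\phi$ at $\bar x$ is a pointwise limit of functions

$$\psi_j(x)=s_j^{-1}[\phi(\bar x+s_jx)-\phi(\bar x)],\qquad s_j\downarrow0.$$

The convergence is then uniform on bounded sets. By the Arzelà–Ascoli theorem, every sequence $(s_j)$ has a subsequence that defines a tangent.

We call $p$ a *slope* of $\psi:\mathbb R^d\to\mathbb R$ if there is an $M\ge0$ such that, for every $\sigma>0$, some $x$ satisfies

$$\psi(x+h)\ge\psi(x)+p\cdot h-M|h|^2-\sigma\qquad(h\in\mathbb R^d).\tag{5}$$

The points $x$ need not remain bounded as $\sigma\to0$.

**Lemma 3.2.** *Every slope of a tangent of $\phi$ at $\bar x$ belongs to $\partial\phi(\bar x)$.*

*Proof.* Let $\psi=\lim\psi_j$, fix $\sigma<1/3$, and take $x$ as in (5). For large $j$ we have $|\psi_j-\psi|\le\sigma$ on the unit ball about $x$. Let $h_j$ minimize

$$\psi_j(x+h)-p\cdot h+(M+1)|h|^2\qquad(|h|\le1).$$

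Comparison with $h=0$, together with (5), gives $|h_j|^2\le3\sigma<1$. Hence $p-2(M+1)h_j$ is a Fréchet subgradient of $\phi$ at $\bar x+s_j(x+h_j)$. Letting $j\to\infty$, we find that $p$ is within $2(M+1)\sqrt{3\sigma}$ of the closed set $\partial\phi(\bar x)$. Now let $\sigma\to0$. Q.E.D.

**Lemma 3.3.** *Let $g:T\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$ and 1-Lipschitz in $\xi$, with $g(t,0)=0$. Let $\mathcal C\subset L^2(T,\mathbb R^n)$ be a convex cone containing $0$. Let $\pi$ be a continuous sublinear functional on $C(T,\mathbb R^n)$, and put*

$$G(\xi)=(\xi(t_0),\xi(t_1),\pi(\xi)).$$

*Let $\psi:\mathbb R^{2n+1}\to\mathbb R$ be Lipschitz and nondecreasing in its last variable. Assume that*

$$\psi(G(\xi))\ge0\quad\text{whenever }\xi\in W^{1,2}\text{ and }\dot\xi-g(\cdot,\xi)\in\mathcal C.\tag{6}$$

*Then there exist $k,\zeta\in L^2$ and a slope $(q_0,q,r)$ of $\psi$, with $r\ge0$, such that*

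$$\int_Tk\cdot w\,dt\ge0\qquad(w\in\mathcal C),\tag{7}$$

$$\int_T(k\cdot\dot\eta-\zeta\cdot\eta)\,dt-q_0\cdot\eta(t_0)-q\cdot\eta(t_1)\le r\,\pi(\eta)\qquad(\eta\in W^{1,2}),\tag{8}$$

*and $\zeta(t)$ is a slope of $k(t)\cdot g(t,\cdot)$ for almost all $t$.*

*Proof.* *Step 1.* For $z=(\alpha,\beta,b)\in L^2\times L^2\times\mathbb R^{2n+1}$, call $\xi\in W^{1,2}$ *feasible for $z$* if

$$\dot\xi-g(\cdot,\xi+\alpha)-\beta\in\mathcal C.$$

Such functions exist for every $z$. Let $V(z)$ be the infimum of $\psi(G(\xi)+b)$ over them.

Suppose that $\xi$ is feasible for $z$, with corresponding element $w\in\mathcal C$. For $z'=(\alpha',\beta',b')$, solve

$$\dot\xi'=g(t,\xi'+\alpha')+\beta'+w,\qquad\xi'(t_0)=\xi(t_0).$$

Gronwall's inequality gives $\|\xi'-\xi\|_\infty\le C\|z'-z\|$, with $C$ independent of $\xi$ and $w$. Hence $V(z')\le V(z)+C\|z'-z\|$. Since $V(0)\ge0$ by (6), the function $V$ is finite and Lipschitz.

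By (K1), there exist $z=(\alpha,\beta,b)$, $\ell=(\zeta,k,Q)$ and $M\ge0$ such that

$$V(z+h)\ge V(z)+\langle\ell,h\rangle-M\|h\|^2\qquad\text{for all }h.\tag{9}$$

Write $Q=(q_0,q,r)$. These objects remain fixed for the rest of the proof.

*Step 2.* By (9), we have $\langle\ell,h\rangle\le0$ whenever $V(z+sh)\le V(z)$ for all $s>0$. We apply this to three directions $h$.

Decreasing the last coordinate of $b$ does not increase $V$. Thus $r\ge0$.

If $w\in\mathcal C$, every function feasible for $z$ is feasible for $(\alpha,\beta-sw,b)$. This gives (7).

If $\xi$ is feasible for $z$, then $\xi+s\eta$ is feasible for $z+s(-\eta,\dot\eta,-G(\eta))$. The sublinearity of $\pi$ and the monotonicity of $\psi$ give

$$\psi\big(G(\xi+s\eta)+b-sG(\eta)\big)\le\psi(G(\xi)+b).$$

This proves (8).

*Step 3.* Choose $\xi_j$ feasible for $z$ with $\psi(G(\xi_j)+b)\le V(z)+2^{-j}$. For $h\in\mathbb R^{2n+1}$, relation (9) gives

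$$\psi(G(\xi_j)+b+h)\ge V(\alpha,\beta,b+h)\ge\psi(G(\xi_j)+b)+Q\cdot h-M|h|^2-2^{-j}.$$

Thus $Q$ is a slope of $\psi$.

*Step 4.* Put $x_j=\xi_j+\alpha$. For $h\in\mathbb R^n$, let

$$D_j(t,h)=g(t,x_j(t)+h)-g(t,x_j(t)),$$

$$\Theta_j(t,h)=\zeta(t)\cdot h-k(t)\cdot D_j(t,h)-2M|h|^2.$$

For any $h(\cdot)\in L^2$, the function $\xi_j$ is feasible for $(\alpha+h,\ \beta-D_j(\cdot,h),\ b)$. The value of $V$ at this point is therefore at most $V(z)+2^{-j}$. Since $|D_j(t,h)|\le|h|$, relation (9) yields

$$\int_T\Theta_j(t,h(t))\,dt\le2^{-j}.$$

Enumerate $\mathbb Q^n$ as $h_1=0,h_2,\dots$. The function $\max_{i\le N}\Theta_j(t,h_i)$ is nonnegative and equals $\Theta_j(t,h(t))$ for a simple function $h$. By monotone convergence, the nonnegative function

$$\sigma_j(t)=\sup_{h\in\mathbb R^n}\Theta_j(t,h)$$

has integral at most $2^{-j}$. Hence $\sigma_j(t)\to0$ a.e. By the definition of $\sigma_j$,

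$$k(t)\cdot g(t,x_j(t)+h)\ge k(t)\cdot g(t,x_j(t))+\zeta(t)\cdot h-2M|h|^2-\sigma_j(t)$$

for all $h$. This is the last assertion. Q.E.D.

We now return to the control problem. Except in Step 4 of 3.5, we assume in 3.4 and 3.5 that $c(t,\bar u(t))\le1$. As in [18], this is achieved by taking $\int_{t_0}^t(1+c(\tau,\bar u(\tau)))\,d\tau$ as the new time variable. The hypotheses are preserved, and the conclusions transform back. The function $g$ of (d) then satisfies the assumptions of Lemma 3.3.

For a measurable selection $u$ of $U$, put

$$\Delta_u(t)=f(t,\bar y(t),u(t))-f(t,\bar y(t),\bar u(t)).$$

Let $\mathcal C$ be the convex cone generated by those $\Delta_u$ for which both $\Delta_u$ and $c(\cdot,u(\cdot))$ are bounded. Let

$$\pi(\xi)=\max_{(t,\gamma)\in\Gamma}\gamma\cdot\xi(t).$$

If $\Gamma$ is empty, then (1.2) holds for all $y$ uniformly near $\bar y$, and we set $\pi=0$.

**Lemma 3.4.** *Let $\dot\xi-g(\cdot,\xi)\in\mathcal C$, and let $\epsilon_j^{-1}(x_j-\bar y(t_0))\to\xi(t_0)$. For large $j$ there are processes $(y_j,u^j)$ such that*

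$$y_j(t_0)=x_j,\qquad\rho(y_j,u^j)\to0,\qquad\xi_j:=\epsilon_j^{-1}(y_j-\bar y)\to\xi\ \text{ uniformly}.$$

*Moreover, if $\lambda>\pi(\xi)$, then $\max_ta(t,y_j(t))\le\epsilon_j\lambda^+$ for large $j$. The same holds along any subsequence of $(\epsilon_j)$.*

*Proof.* Write $w=\dot\xi-g(\cdot,\xi)=\sum_{i=1}^N\lambda_i\Delta_{u_i}$ with $\lambda_i\ge0$. Fix a large $j$ and divide $T$ into equal intervals. In each, take consecutive disjoint subintervals of relative lengths $\epsilon_j\lambda_1,\dots,\epsilon_j\lambda_N$. Let $E_{ij}$ be the union of the $i$th subintervals. As the division is refined, the indicator of $E_{ij}$ converges weak star to $\epsilon_j\lambda_i$. We can therefore arrange that

$$\sup_t\Big|\int_{t_0}^t(1_{E_{ij}}-\epsilon_j\lambda_i)\Delta_{u_i}\,d\tau\Big|\le\epsilon_j^2.$$

Let $u^j=u_i$ on $E_{ij}$, and $u^j=\bar u$ outside $E_j=\bigcup_iE_{ij}$. Let $y_j$ be the corresponding solution starting at $x_j$, and let $g_j$ be the difference quotient in (d). As long as $|y_j-\bar y|\le\delta$, we have

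$$\dot\xi_j=g_j(t,\xi_j)+w_j+r_j,\qquad w_j=\epsilon_j^{-1}\sum_i1_{E_{ij}}\Delta_{u_i},\qquad|r_j|\le C1_{E_j}|\xi_j|.$$

The $w_j$ are bounded in $L^1$. By Gronwall's inequality, $y_j$ exists on all of $T$ for large $j$, and the $\xi_j$ are bounded in $W^{1,1}$. Since $E_j$ has measure $O(\epsilon_j)$, it follows that $\rho(y_j,u^j)\to0$ and $r_j\to0$ in $L^1$.

The primitives of $w_j$ converge uniformly to that of $w$, and $g_j(\cdot,\xi)\to g(\cdot,\xi)$ in $L^1$ by dominated convergence. Thus

$$|\xi_j(t)-\xi(t)|\le o(1)+\int_{t_0}^t|\xi_j-\xi|\,d\tau,$$

and $\xi_j\to\xi$ uniformly.

Suppose that $a(\tau_j,y_j(\tau_j))>\epsilon_j\lambda^+$ for infinitely many $j$. On the segment from $\bar y(\tau_j)$ to $y_j(\tau_j)$, consider the part following the last zero of $a(\tau_j,\cdot)$. Lebourg's mean value theorem [3], applied to this part, gives a point where $a>0$ and a Clarke subgradient there whose product with $\xi_j(\tau_j)$ exceeds $\lambda^+$. Some limiting subgradient at that point has the same property. Passing to a subsequence, we obtain $(t,\gamma)\in\Gamma$ with $\gamma\cdot\xi(t)\ge\lambda$, a contradiction. Q.E.D.

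**3.5. Proof of Theorems 2.2 and 2.3.**

*Step 1.* We construct a Lipschitz function $\phi(x_0,x_1,r)$ that has a tangent $\psi$ at $(\bar e,0)$ satisfying (6). If $\Gamma$ is empty, the terms involving $r$ or $\pi$ are to be omitted in this step.

For Theorem 2.3(i), let

$$\phi(x_0,x_1,r)=h^0(x_0,x_1)+K\,[d_A(x_0,x_1)+r^+],$$

and take a tangent along a subsequence of $(\epsilon_j)$. Given $\xi$ as in (6), apply Lemma 3.4 with $x_j=\bar y(t_0)+\epsilon_j\xi(t_0)$. We have

$$\limsup_j\epsilon_j^{-1}\max_ta(t,y_j(t))^+\le\pi(\xi)^+.$$

Subtracting $h^0(\bar e)$ in the calmness inequality, dividing by $\epsilon_j$, and passing to the limit gives (6).

For Theorem 2.2, let $h=\max(h^0-h^0(\bar e),h^1,\dots,h^m)$, so that $h(\bar e)=0$. Let

$$\phi(x_0,x_1,r)=\max(h(x_0,x_1),r)+Kd_{A_0}(x_0).$$

Pass to a subsequence of $(\epsilon_j)$ along which $h$ and $d_{A_0}$ have tangents $H$ and $D$. Then $\psi=\max(H,r)+KD$.

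Suppose that $\psi(G(\xi))<0$ for some $\xi$ as in (6). Let $x_j$ be a point of $A_0$ nearest to $\bar y(t_0)+\epsilon_j\xi(t_0)$. Along a further subsequence, $\epsilon_j^{-1}(x_j-\bar y(t_0))$ converges to a point at distance $D(\xi(t_0))$ from $\xi(t_0)$. Let $\xi'$ start at this point and satisfy the same differential equation as $\xi$, with the same element of $\mathcal C$. Then

$$\|\xi'-\xi\|_\infty\le e^{t_1-t_0}D(\xi(t_0)).$$

If $K$ is large enough, depending only on $T$ and the Lipschitz constants, it follows that

$$H(\xi'(t_0),\xi'(t_1))<0,\qquad\pi(\xi')<0.$$

Apply Lemma 3.4 to $\xi'$ and $x_j$, with $\lambda=0$ when $\Gamma$ is nonempty. For large $j$ the resulting processes are admissible and have cost less than $h^0(\bar e)$, while $\rho\to0$. This contradiction proves (6).

*Step 2.* Apply Lemma 3.3. By Lemma 3.2, relation (4) holds and $(q_0,q,r)\in\partial\phi(\bar e,0)$. If $g(t,\cdot)$ is a directional derivative, it is its own tangent at $0$, and the same lemma gives the refinement noted after Theorem 2.3.

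Suppose that (3) fails on a set of positive measure. By the measurable projection and selection theorems, there is a selection $u$ with $k\cdot\Delta_u<0$ on that set. Restrict to a subset of positive measure on which $\Delta_u$ and $c(\cdot,u)$ are bounded, and put $u=\bar u$ elsewhere. This contradicts (7). Thus (3) holds.

*Step 3.* We show that (8) implies (1) and (2), with

$$\omega(T)=r,\qquad q_0=-k(t_0).\tag{10}$$

Denote the left side of (8) by $\mathcal L(\eta)$. If $\Gamma$ is empty, then $r=0$ and $\mathcal L=0$, and we take $\omega=0$.

Otherwise, (8) applied to $\pm\eta$ shows that $\mathcal L(\eta)$ depends only on the function $(t,\gamma)\mapsto\gamma\cdot\eta(t)$ on $\Gamma$. By the Hahn–Banach theorem, $\mathcal L$ extends to a linear functional on $C(\Gamma)$ dominated by $r\max_\Gamma$. Such a functional is a nonnegative measure of mass $r$. Let $\omega$ be its marginal on $T$, and let $\bar a(t)$ be the conditional mean of $\gamma$ given $t$. Then (1) holds, and

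$$\int_Tk\cdot\dot\eta\,dt=\int_T\zeta\cdot\eta\,dt+\int_T\bar a\cdot\eta\,d\omega+q_0\cdot\eta(t_0)+q\cdot\eta(t_1).\tag{11}$$

Taking $\eta(t_0)=0$ and using Fubini's theorem gives (2) almost everywhere. We redefine $k$ on a null set so that (2) holds everywhere. Constant functions $\eta$ then give $q_0=-k(t_0)$.

Finally, apply (K2) to the inclusion $(q_0,q,r)\in\partial\phi(\bar e,0)$ and use (10). This gives the remaining assertions of Theorems 2.2 and 2.3(i).

*Step 4.* We prove Theorem 2.3(ii) by the customary penalization argument. Extend $f$ from the balls in (b) by nearest-point projection. Processes then correspond to pairs $P=(y(t_0),u)$. These form a complete metric space under

$$d(P,P')=|y(t_0)-y'(t_0)|+\operatorname{meas}\{u\ne u'\}.$$

By the boundedness assumption, $y\in W^{1,1}$ is a Lipschitz function of $P$, and $d(P,\bar P)\to0$ is equivalent to $\rho\to0$. Let $J(P)$ be the cost, with Lipschitz constant $C>0$. Let $e(P)$ be the expression in brackets in the definition of calmness.

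Since calmness fails, there are $P_j\to\bar P$ with $J(P_j)+je(P_j)<J(\bar P)$. Put $\kappa_j=C/j$. Ekeland's principle gives a point $Q_j$, with process $(y_j,u_j)$, that minimizes $e+\kappa_jd(\cdot,Q_j)$ and satisfies

$$d(Q_j,P_j)\le je(P_j)/C\to0.$$

Then $J(Q_j)<J(\bar P)$, so $e(Q_j)>0$ for large $j$.

Introduce a constant state $s$. The process $Q_j$, with $s_j=\max_ta(t,y_j(t))^+$, minimizes

$$d_A(y(t_0),y(t_1))+s^++\kappa_jd(P,Q_j)\quad\text{subject to}\quad a(t,y(t))-s^+\le0.$$

Write $\operatorname{meas}\{u\ne u_j\}$ as the increment of another state and apply (K3). The endpoints are free, so the cost multiplier $l_j$ and the measure $\omega_j$ cannot both vanish. Normalize them by $l_j+\omega_j(T)=1$. The conditions for $s$ give $\omega_j(T)=l_j$ if $s_j>0$.

The components corresponding to $y$ satisfy (1), (2), and the convexified (4) along $(y_j,u_j)$, where $\Gamma$ is replaced by the analogous set $\Gamma_j$ for $y_j$. They satisfy (3) with error at most $\kappa_j$. Also, $(-k_j(t_0),q_j)$ is within $\kappa_j$ of $l_j\partial d_A(y_j(t_0),y_j(t_1))$.

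The $\zeta_j$ are uniformly bounded, and the $k_j$ are bounded in norm and variation. Along a subsequence we may therefore assume that $k_j\to k$ pointwise, $\zeta_j\to\zeta$ weakly in $L^2$,

$$(-k_j(t_0),q_j)\to(q_0,q)\in N_A(\bar e),\qquad\omega_j(T)\to r,$$

and that, for almost all $t$, $u_j(t)=\bar u(t)$ eventually. Relation (3) follows. The convexified (4) follows from Mazur's lemma and the upper semicontinuity of Clarke's Jacobian.

Every cluster point of points of $\Gamma_j$ belongs to $\Gamma$. In particular, $r=0$ if $\Gamma$ is empty. Passing to the limit in identity (11) for the $j$th problem gives (8), and Step 3 then supplies (1), (2), and (10).

If $r>0$, the multiplier is nontrivial. If $r=0$, then $l_j\to1$ and $s_j=0$ for large $j$. The endpoints of $y_j$ then lie outside $A$, so $|(q_0,q)|=1$. Here $q\ne0$, since otherwise (2) and Gronwall's inequality would give $k=0$ and $q_0=0$. Q.E.D.

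**3.6. Proof of Corollary 2.4.** Repeated application of (K2) to (4) gives, for almost all $t$, matrices in the stated generalized Jacobians with

$$\zeta(t)^{\mathsf T}=k(t)^{\mathsf T}M_1\cdots M_l.$$

These Jacobians are compact sets depending measurably on $t$, so the matrices can be selected measurably. Relation (2) becomes a linear equation for $k$, and variation of constants gives the asserted formula.

The interval matrices $\Delta^\epsilon$ of [18] form closed convex sets containing the derivatives at all nearby points of differentiability. They therefore contain Clarke's Jacobians, which justifies the statement following the corollary. Q.E.D.

**3.7. Proof of Theorem 2.5.** (i) Use the states $(y,z,e)$ and the controls $u\in\mathbb R^n$, $|u'|\le1$, with

$$\dot y=\dot{\bar y}(t)+z+u,\qquad\dot z=u',\qquad\dot e=L(t,y,\dot{\bar y}(t)+z+u).$$

The cost is $h^0(y(t_0),y(t_1))+e(t_1)-e(t_0)$, and the only constraint is (1.4) on $y$. The reference process has $z=u=u'=0$. Assumptions (a)–(d) hold, with $c(t,u)$ equal to $1$ plus the least Lipschitz constant of $L(t,\cdot,\cdot)$ on the $\delta$-ball about $(\bar y(t),\dot{\bar y}(t)+u)$.

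To verify calmness, take a process with small $\rho$. Let $\eta$ be the affine function that moves the endpoints of $y$ to a nearest point of $A$. Then $|\eta|+|\dot\eta|\le Cd_A(y(t_0),y(t_1))$, and $y+\eta$ is admissible and close to $\bar y$ in $W^{1,1}$. Since

$$\int_Tc(t,u(t))\,dt\le\int_Tc(t,0)\,dt+\rho,$$

replacing $y$ by $y+\eta$ changes the cost by at most $Cd_A(y(t_0),y(t_1))$. This proves calmness.

Apply Theorem 2.3(i), writing $k=(k_y,k_z,k_e)$. We have $k_e=1$. Minimization over $u'$ gives $k_z=0$, and hence $\zeta_z=0$. Relation (4) now reads

$$(-\dot k_y,0)\in\partial L(t,\bar y,\dot{\bar y})+(0,k_y).$$

Put $p=-k_y$. The Weierstrass condition is minimization over $u$ in (3), and the endpoint relation is that of Theorem 2.3(i).

(ii) By Filippov's theorem [16, Chapter 2], every arc $y$ is within $C\int_T d_{F(t,y)}(\dot y)\,dt$, in $W^{1,1}$, of a solution of the inclusion with the same initial point. Thus (i) applies with $L=Kd_{F(t,x)}(v)$ for large $K$. At points of the graph of $F(t,\cdot)$, the limiting subgradients of this function are limiting normals to the graph [15]. The Weierstrass condition, restricted to $v\in F(t,\bar y(t))$, gives the maximum condition. Q.E.D.

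**3.8. Proof of Theorem 2.6.** In both examples, $T=[0,1]$.

*Step 1: example (i).* Put $r_j=e^{-4\pi j}$. For $j\ge0$, let $\chi_j$ be continuous, equal to $1$ on $[r_{j+1},r_j]$, zero outside $(r_{j+2},r_{j-1})$, and affine in $\log r$ on the two remaining intervals. Choose increasing integers $n_j$ with $2^{1-n_j}\le r_{j+1}/12$. Let $s_j(t)=\pm1$ according to the $n_j$th binary digit of $t$. For $x\in\mathbb R^2$, define

$$\theta(t,r)=\frac\pi2\sum_j\chi_j(r)s_j(t),\qquad L_0(t,x)=x^1\cos\theta(t,|x|)+x^2\sin\theta(t,|x|),$$

with $L_0(t,0)=0$, and let $L=L_0+|x|/4$.

At most two of the $\chi_j$ vary at once, so $|r\theta_r|\le1/4$. Thus $L_0$ is $\frac54$-Lipschitz in $x$. At $x\ne0$, every Fréchet subgradient of $L(t,\cdot)$ is within $1/2$ of the unit vector $(\cos\theta,\sin\theta)$. Every circle about $0$ contains a point where $L=-\frac34|x|$, so any Fréchet subgradient at $0$ has norm at least $3/4$. Consequently,

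$$0\notin\partial[L(t,\cdot)](0)\qquad(t\in T).\tag{12}$$

We claim that $y\equiv0$ minimizes $\int_0^1L(t,y)\,dt$ subject to $\dot y=u$, $|u|\le1$, $y(0)=0$. For any such $y$, the maximal dyadic intervals $I$ with $5|I|\le\min_I|y|$ partition $\{y\ne0\}$ up to a null set. Fix one, and let $x$ be a value of $y$ on it. The parent of $I$ violates the defining inequality, so $10|I|>|x|-2|I|$.

Choose $j$ with $|x|\in[r_{j+1},r_j]$. Then $|I|>2^{1-n_j}$, so changing the $n_j$th binary digit is a measure-preserving transformation of $I$. It changes $\theta(t,|x|)$ by $\pm\pi$. Hence $\int_IL_0(t,x)\,dt=0$, and

$$\int_IL_0(t,y(t))\,dt\ge-\tfrac54|I|^2\ge-\tfrac14\int_I|y|\,dt.$$

Summation proves the claim.

Write the integral as a third state. The conclusion of Theorem 2.2 would give $l_0=1$ and $k^3=1$. Relation (3) would give $k^1=k^2=0$. Thus $\zeta=0$, and (4) would contradict (12).

*Step 2: a map for example (ii).* We use a map that is open at a linear rate, but whose zero can be removed by a uniformly small perturbation. A related conflict between two notions of transversality was found by Bressan [2].

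Consider the winding map on $\mathbb C$ and the cone over the Hopf map on $\mathbb C^2$:

$$W(z)=\frac{z^2}{|z|},\qquad H(z_1,z_2)=\frac{(2z_1\bar z_2,\ |z_1|^2-|z_2|^2)}{|(z_1,z_2)|},$$

both extended by zero at the origin. They are Lipschitz, positively homogeneous, norm-preserving, and surjective. Away from $0$ they are smooth submersions. Each therefore has the following property:

$(*)$ For every point and every vector $e$, there is a direction $d$ with $|d|\le C|e|$ in which the directional derivative at that point equals $e$.

For Lipschitz maps, this property is preserved by compositions and by products with identity maps. It therefore holds for

$$B=(H\times\mathrm{id}_{\mathbb R})\circ(W\times\mathrm{id}_{\mathbb R^3}):\mathbb R^5\to\mathbb R^4.$$

Let $S=\{(v,z):B(v)+z=0\}$. A Fréchet normal $(p,\lambda)$ to $S$ satisfies $p\cdot d-\lambda\cdot B'(v;d)\le0$ for all $d$. Taking $e=-\lambda$ in $(*)$ and passing to limiting normals, we obtain

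$$|\lambda|\le C|p|\qquad\text{for }(p,\lambda)\in N_S(0).\tag{13}$$

The restriction $B:S^4\to S^3$ is a map of degree two followed by the suspension of the Hopf map. It is null-homotopic because $\pi_4(S^3)=\mathbb Z/2$ [8]. It therefore extends to a continuous map $B_1$ of the unit ball into $S^3$. Approximate $B_1-B$, which vanishes on the unit sphere, within $1/2$ by a smooth map $E$ supported in the unit ball. Then

$$|B(v)+E(v)|\ge\tfrac12\qquad(v\in\mathbb R^5).\tag{14}$$

*Step 3: example (ii).* Choose $R>4\max|E|$ and put

$$Y(\sigma,e)=R\cos\sigma+2e\sin^2\sigma.$$

The mean of $Y(\cdot,e)$ is $e$. Since $Y_e=2\sin^2\sigma$ and $Y_\sigma=(4e\cos\sigma-R)\sin\sigma$, we have

$$|Y_e|\le C|Y_\sigma|\qquad\text{for }|e|\le\max|E|.\tag{15}$$

Choose a smooth $\chi\ge0$, supported in $(1/2,2)$, with $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$. The state is

$$(s,v,x,z)\in\mathbb R\times\mathbb R^5\times\mathbb R^{4\times2}\times\mathbb R^4,$$

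and we work in the region $|s|\le1$. With a large constant $N$, the equations are

$$\dot s=0,\qquad\dot v=0,\qquad\dot x=u\in[-1,1]^8,\qquad\dot z=\Phi(t,s,v,x).$$

Here $\Phi=0$ for $s=0$, and otherwise

$$\Phi_i=s^2\sum_{j\ge0}\chi(2^j|s|)\,Y\big(4^j(x_{i,\,j\bmod2}+Nt),\ E_i(v/s^2)\big).$$

We minimize $s(1)$ subject to $x(0)=0$, $z(0)=0$, and $(v(1),z(1))\in S$.

For $s\ne0$ the derivatives of $\Phi$ with respect to the state are bounded, and $|\Phi_s|\le C|s|$; here we use that $E$ has compact support. Also $|\Phi|\le Cs^2$. Thus $\Phi$ is Lipschitz in the state and has derivative zero wherever $s=0$. Assumptions (a)–(d) hold along the zero process.

This process is a local minimizer. Along any process, the phase $\sigma=4^j(x_{i,\,j\bmod2}+Nt)$ satisfies

$$\Big|1-\frac{\dot\sigma}{4^jN}\Big|\le\frac1N.$$

Since $Y(\cdot,e)-e$ is bounded and has a bounded primitive, it follows that $\big|\int_0^1(Y(\sigma,e)-e)\,dt\big|\le C/N$. For $s\ne0$ and $z(0)=0$, the homogeneity of $B$ and (14) now give

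$$|B(v)+z(1)|\ge s^2\Big(\frac12-\frac CN\Big)>0$$

when $N$ is large. Hence every admissible process in the region has $s=0$.

At any $s\neq0$, at most one index $j$ of each parity contributes to $\Phi_i$, and for these indices $4^js^2\ge1/4$. By (15),

$$|\nabla_v(\lambda\cdot\Phi)|\le C|\nabla_x(\lambda\cdot\Phi)|\qquad(\lambda\in\mathbb R^4).$$

Every limiting subgradient of $\lambda\cdot\Phi$ at the origin therefore satisfies $\zeta_s=0$ and $|\zeta_v|\le C|\zeta_x|$.

Suppose that a multiplier and $l_0\ge0$ satisfy the endpoint inclusion of Theorem 2.6(ii). Then $k_z$ is a constant $\lambda$. Relation (3) gives $k_x=0$, so $\zeta_x=0$, and hence $\zeta_v=0$ and $\zeta_s=0$. The initial values of $s$ and $v$ are free, so $k_s=k_v=0$. The terminal condition now gives $l_0=0$ and $(0,\lambda)\in N_S(0)$. By (13), $\lambda=0$. Thus $l_0+|q|=0$. Q.E.D.

## REFERENCES

1. M. H. A. Biswas and M. d. R. de Pinho, A variant of nonsmooth maximum principle for state constrained problems, arXiv:1303.3933.
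2. A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, *SIAM J. Control Optim.* 45 (2007), 2054–2064.
3. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
4. F. H. Clarke, Perturbed optimal control problems, *IEEE Trans. Automat. Control* 31 (1986), 535–542.
5. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.
6. M. L. Flegel and C. Kanzow, A direct proof for M-stationarity under MPEC-GCQ for mathematical programs with equilibrium constraints, in *Optimization with Multivalued Mappings*, Springer, New York, 2006, 111–122.
7. F. Harder and G. Wachsmuth, M-stationarity for a class of MPCCs in Lebesgue spaces, *J. Math. Anal. Appl.* 512 (2022).
8. A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.
9. A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.* 349 (1997), 2871–2900.
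10. A. D. Ioffe and R. T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, *Calc. Var. Partial Differential Equations* 4 (1996), 59–87.
11. A. Li and J. J. Ye, Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints, arXiv:1512.00953.
12. P. Mehlitz and G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, *Set-Valued Var. Anal.* 26 (2018), 449–467.
13. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, I and II, Springer, Berlin, 2006.
14. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
15. L. Thibault, On subdifferentials of optimal value functions, *SIAM J. Control Optim.* 29 (1991), 1019–1036.
16. R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
17. J. Warga, Necessary conditions without differentiability assumptions in optimal control, *J. Differential Equations* 18 (1975), 41–62.
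18. J. Warga, Necessary conditions without differentiability assumptions in unilateral control problems, *J. Differential Equations* 21 (1976), 25–38.
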